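# Caustics and Heavy-Tailed Gradients in Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The generator gradients of generative adversarial networks (GANs) have been reported to be heavy-tailed, and robust mean estimators have been proposed for aggregating them. We determine their tails in the standard theoretical model, where the discriminator is optimal. Let a smooth network map Gaussian noise to a space of the same dimension. For almost every last layer, a single critical point of the generator forces the per-sample gradient to have tail index exactly $1/2$, whatever the dimension and even for Gaussian data. The gradient then has no mean, and mini-batch averages grow linearly with the batch size. For an arbitrary discriminator with excess risk $\varepsilon$, the second moment is at least of order $\varepsilon^{-3/2}$. No aggregation rule can repair this in general: two GANs can have identically distributed per-sample gradients and opposite true gradients. A change of architecture does repair it. With $m\ge2$ extra latent coordinates, the gradient is generically unbiased and has all moments of order below $(m+1)/2$. Both thresholds are sharp.

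## 1 Introduction

Robust aggregation of gradients rests on two premises: per-sample gradients are heavy-tailed, and their mean is the gradient of the objective. Şimşekli et al. (2019) and Zhang et al. (2019) gave evidence for the first premise in supervised learning, which Panigrahi et al. (2019) questioned. The paper *Efficient Estimators for Heavy-Tailed Machine Learning* (Anonymous) observed heavy tails in GANs and invertible flows. Relying on the second premise, it proposed Filterpd, which deletes $O(\log(1/\delta))$ gradients and averages the rest. Its guarantee, at confidence $1-\delta$, assumes four moments.

A histogram cannot tell us whether these moments exist, or why a smooth network driven by Gaussian noise should produce a power law. We answer both questions in the model of Goodfellow et al. (2014), where the generator is updated against the optimal discriminator.

The mechanism is visible in one dimension. Take the generator $G(z)=z^2+b$ and data $\mathcal N(\mu,1)$. The Kullback–Leibler objective has derivative $1+b-\mu$ in $b$. Backpropagation through the optimal discriminator returns
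$$-\frac1{2Z^2}-\frac12+Z^2+b-\mu ,\qquad Z\sim\mathcal N(0,1),$$
whose expectation is $-\infty$. The generator folds the latent line at $0$, and its density blows up at the image of the fold. In optics such an image is called a caustic. We show that this example describes generic networks in every dimension.

Our results are the following.

- For equal latent and output dimensions, we find the exact tail of the generator gradient. The index is $1/2$, and the limit does not involve the data (Theorem 1).
- The same exponent gives moment lower bounds for every accurate discriminator, and exact rates under instance noise (Theorem 2).
- The law of the per-sample gradient does not determine the sign of the true gradient (Theorem 3).
- Two extra latent coordinates restore unbiasedness, four restore a variance, and eight restore a fourth moment (Theorem 4).

**Notation and other definitions.** We write $\gamma$ for the standard Gaussian density, $|E|$ for Lebesgue measure, $\mathcal H^j$ for Hausdorff measure and $\sigma_{\min}$ for the least singular value. Constants $c,C$ may depend on the generator and the data. The letter $K$ denotes a function $Ce^{C\|z\|}$ with $C\geq1$, which may change between occurrences. A function bounded by some $K$ is *moderate*. Moderate functions have all Gaussian moments.

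## 2 A Universal Tail Law for Generator Gradients

**Definition 1 (Tail index).** A random vector $g$ has tail index $\alpha$ if $t^\alpha\Pr(\|g\|>t)$ tends to a finite positive limit.

Let $Z\sim\mathcal N(0,I_k)$ and $X=G(Z)$, where
$$G(z)=W\phi_\vartheta(z)+b\in\mathbb R^d,\qquad \theta=(\vartheta,W,b).$$
Here $\phi_\vartheta:\mathbb R^k\to\mathbb R^N$ is the network below the last layer, and $\vartheta$ ranges over an open set. Put $J=D_zG$ and $V=D_\theta G$. Let $q$ be the density of $X$ and $p$ that of the data.

**Assumption 1.**

1. The map $\phi$ is $C^\infty$ in $(\vartheta,z)$. Its derivatives of order $0,1,2$ and $1/\sigma_{\min}(D_z\phi)$ are moderate, locally uniformly in $\vartheta$.
2. Each $\phi_\vartheta$ is definable in an o-minimal structure.
3. The density $p$ is bounded, positive and $C^1$, and $\nabla\log p$ grows at most polynomially.

Item 2 holds for networks built from arithmetic, roots, $\exp$, $\log$ and $\operatorname{erf}$ (Wilkie, 1996; Speissegger, 1999). Item 1 holds for tanh, sigmoid and softplus networks whose hidden weight matrices have full column rank. It also holds for networks with GELU or attention layers if a skip connection feeds $z$ to the last layer.

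A discriminator with logit $\tilde h$ has risk
$$\mathcal R(\tilde h)=\mathbb E_p\log(1+e^{\tilde h})+\mathbb E_q\log(1+e^{-\tilde h}),$$
which is minimized by $h=\log(q/p)$. The per-sample generator gradient is
$$g=\ell'(h(X))\,V(Z)^T\nabla h(X).\tag{1}$$
We consider the non-saturating loss $\ell(h)=\log(1+e^h)$ and the logit loss $\ell(h)=h$ (Sønderby et al., 2017). The corresponding objectives $L(\theta)$ are $\mathrm{KL}(q\|p)-2\,\mathrm{JS}(q,p)$ and $\mathrm{KL}(q\|p)$. The usual justification of GAN training is the identity $\mathbb Eg=\nabla L$ (Arjovsky & Bottou, 2017).

The closest earlier result is also due to Arjovsky & Bottou (2017). They obtain Cauchy gradients after postulating that the discriminator's error is Gaussian white noise. Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) derive heavy tails for the stationary law of the iterates, whereas our parameters are fixed. Salmona et al. (2022) and Tam et al. (2026) show that multimodal targets, or targets with large moments, require large generator Jacobians. Our mechanism needs neither discriminator noise nor difficult data, and it applies to Lipschitz generators.

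Let $k=d$ and $\Delta=\det J$. A point is *critical* if $\Delta=0$ there, and *regular* otherwise.

**Definition 2 (Fold; Whitney, 1955).** A critical point is a fold if $\ker J$ is spanned by one unit vector $\kappa$ and $\partial_\kappa\Delta\ne0$.

The folds form a hypersurface $\Gamma$, with unit normal $n_\Gamma$. At a fold, let $\nu$ be the unit vector orthogonal to the range of $J$, oriented so that $\beta=\langle\nu,D^2G(\kappa,\kappa)\rangle>0$. On $\Gamma$, define
$$u=-V^T\nu,\qquad d\pi=\frac{2\gamma\,|\langle\kappa,n_\Gamma\rangle|}{\sqrt\beta}\,d\mathcal H^{d-1}.$$
The block of $V$ belonging to $b$ is the identity, so $\|u\|\ge1$.

**Theorem 1.** *Let $k=d$, suppose Assumption 1 holds, and fix $\vartheta$. For almost every $W$, the following holds for all $b$, all $p$ and both losses. If $G$ has a critical point, then for every bounded Lipschitz $f$ vanishing near the origin,*
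$$\lim_{t\to\infty}\sqrt t\;\mathbb Ef(g/t)=\int_\Gamma\int_0^\infty f\!\left(\frac{u(z)}{\rho^2}\right)d\rho\,\pi(dz).\tag{2}$$
*In particular, $g$ has tail index $1/2$:*
$$\lim_{t\to\infty}\sqrt t\,\Pr(\|g\|>t)=\int_\Gamma\|u\|^{1/2}d\pi\in(0,\infty).$$

We call a generator *folded* if it has a critical point and $W$ lies outside the null set constructed in the proof. All proofs are in the appendix.

**Remarks:** For a folded generator, the left side of $\mathbb Eg=\nabla L$ does not exist. The original minimax loss does not help: its gradient satisfies $\Pr(\|g\|>t)\ge c/t$ for large $t$ (Appendix A.4).

By Hadamard's theorem, a proper generator has a critical point unless it is a diffeomorphism. In the other direction, if $J^{-1}$ exists and is moderate, then $g$ has all moments, by (3) below and Jensen's inequality.

The inverse square-root density at one fold is classical, as are power laws caused by caustics (Berry, 1977). Mather (1973) described the singularities of generic projections. The main work here is to show that all other singularities, all overlaps between branches, and the region near infinity contribute $o(t^{-1/2})$. We do this with a maximal inequality in weight space, which avoids classifying singularities.

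### 2.1 Consequences for Mini-Batch Training

Let $g_1,\dots,g_n$ be independent copies of $g$.

**Corollary 1.** *For a folded generator:*

*(a) $n^{-2}\sum_ig_i$ converges in law to the $1/2$-stable vector $\sum_ju(z_j)/\rho_j^2$, where $(\rho_j,z_j)$ is a Poisson process with intensity $d\rho\otimes\pi$.*

*(b) Fix $T$. If $\hat g_n$ is obtained by deleting at most $T$ gradients, by any rule, and averaging the rest, then $\lim_{a\downarrow0}\limsup_n\Pr(\|\hat g_n\|\le an)=0$.*

*(c) As the clipping level $R$ tends to infinity,*
$$\mathbb E\big[g\min(1,R/\|g\|)\big]=2\sqrt R\int_\Gamma\frac{u}{\|u\|^{1/2}}\,d\pi+o(\sqrt R).$$

**Remarks:** Part (a) derives a stable law, which the tail estimator used by Şimşekli et al. (2019) and Anonymous takes as an assumption. By (b), the output of Filterpd at any fixed confidence diverges as the batch grows. The leading term in (c) does not depend on the data. In the example of Section 1, clipped gradient descent with a large enough $R$ increases $b$ on average, wherever the data lie.

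## 3 Persistence of Heavy Tails under Imperfect Discriminators

A trained discriminator is not exactly optimal, and samples are often blurred by instance noise. Either can truncate the power law, but its exponent remains visible in the moments.

**Theorem 2.** *Let $G$ be folded and let $\alpha\ge1$.*

*(a) Let $\varepsilon$ be small, and let $\tilde h$ be any locally Lipschitz function with $\mathcal R(\tilde h)\le\mathcal R(h)+\varepsilon$. The gradient $\tilde g$ obtained by using $\tilde h$ in (1) satisfies*
$$\mathbb E\|\tilde g\|^\alpha\ge c\,\varepsilon^{1/2-\alpha}.$$

*(b) Let $q_\sigma$ be the density of $X_\sigma=X+\sigma\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $Z$. For small $\sigma$,*
$$c\,\sigma^{1/2-\alpha}\le\mathbb E\|\nabla\log q_\sigma(X_\sigma)\|^\alpha\le C\sigma^{1/2-\alpha}.$$

*The constants may depend on $\alpha$, but not on $\tilde h$, $\varepsilon$ or $\sigma$.*

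**Remarks:** Part (a) covers neural discriminators of any size, however they were trained. Part (b) concerns the score used in distribution-matching distillation (Yin et al., 2024), where $k=d$. Its second moment has exact order $\sigma^{-3/2}$.

## 4 Limits of Gradient Aggregation

One might hope that some statistic other than the mean recovers $\nabla L$ from the law of $g$. In general, none does.

**Theorem 3.** *Let $k=d=1$ and use the logit loss. There are a smooth positive density $p$ with Gaussian tails and two one-parameter families $G^\pm_\theta$ of smooth Lipschitz generators such that, at $\theta=0$:*

- *all critical points are folds;*
- *the per-sample gradients of the two families have the same law;*
- *the objectives are differentiable, with derivatives $+1/2$ and $-1/2$.*

*Hence, for every $n$, any randomized function of $g_1,\dots,g_n$ has the sign of the true derivative with probability at most $1/2$ on one of the two families.*

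**Remarks:** This covers filtering, clipping, medians and median-of-means with any tuning. Pathwise gradients are known to be biased in discontinuous models (Lee et al., 2018). Here both the generator and the data density are $C^\infty$.

## 5 Extra Latent Coordinates: A Provable Remedy

A $d\times(d+m)$ matrix loses rank on a set of codimension $m+1$. A few extra latent coordinates therefore make nearly critical samples much rarer.

**Theorem 4.** *Suppose Assumption 1 holds and $k=d+m$.*

*(a) If $m\ge2$, then for every $\vartheta$, almost every $W$ and both losses, $\mathbb E\|g\|^\alpha<\infty$ for all $0<\alpha<(m+1)/2$.*

*(b) If $m\ge2$, then $L$ is weakly differentiable in $\theta$, and $\nabla L=\mathbb Eg$ almost everywhere.*

*(c) For the logit loss, both statements are sharp in every dimension. Take $\phi(z)=(z,\|z\|^2)$ and almost any $W$. Then $\mathbb E\|g\|^{(m+1)/2}=\infty$ if $m\ne1$, and the $b$-component of $g$ is biased if $m=1$.*

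**Remarks:** Here $\nabla q$ is the weak gradient, whose existence is part of the proof. The thresholds do not depend on $d$. For $m\ge4$ the covariance is finite, so the estimator of Lugosi & Mendelson (2019) recovers $\nabla L$ at the sub-Gaussian rate. For $m\ge8$, the fourth moments assumed in the analysis of Filterpd exist.

## 6 Discussion

In the model studied here, heavy-tailed gradients come from the geometry of the generator. At equal latent and output dimensions, they are too heavy for mean estimation to have a target. A constant number of extra latent coordinates makes mean estimation a valid approach again.

Our theorems do not cover ReLU generators or the case $k<d$, where $q$ has no density. They therefore do not directly explain the DCGAN measurements of Anonymous. Invertible flows have no folds, so the tails observed for Real-NVP need a different explanation. We have also not quantified the scale at which the power law begins in trained networks.

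## References

Anonymous. Efficient estimators for heavy-tailed machine learning. Manuscript under double-blind review.

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

M. V. Berry. Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. *J. Phys. A*, 10, 1977.

I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

L. Hodgkinson and M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.

W. Lee, H. Yu, and H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47, 2019.

J. Mather. Generic projections. *Ann. of Math.*, 98, 1973.

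D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

A. Panigrahi, R. Somani, N. Goyal, and P. Netrapalli. Non-Gaussianity of stochastic gradient noise. arXiv:1910.09626, 2019.

S. Resnick. *Heavy-Tail Phenomena*. Springer, 2007.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.

C. K. Sønderby et al. Amortised MAP inference for image super-resolution. *ICLR*, 2017.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

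H. Whitney. On singularities of mappings of Euclidean spaces I. *Ann. of Math.*, 62, 1955.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

T. Yin et al. One-step diffusion with distribution matching distillation. *CVPR*, 2024.

J. Zhang et al. Why Adam beats SGD for attention models. arXiv:1912.03194, 2019.

## A Proofs for Section 2

### A.1 Branches and fold charts

Sums over $G^{-1}(x)$ run over regular preimages. These are isolated. By uniform finiteness and cell decomposition (van den Dries, 1998), their number is bounded by a constant $N_0$ and is locally constant off a closed null set. This is our only use of o-minimality.

Lemma 1 will imply that $\Delta\neq0$ almost everywhere. Put $q_z=\gamma(z)/|\Delta(z)|$ and $s=J^{-T}\nabla\log(\gamma/|\Delta|)$. The area formula and the inverse function theorem give, almost everywhere on $\{q>0\}$,
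$$q(x)=\sum_{z\in G^{-1}(x)}q_z,\qquad S(x):=\nabla\log q(x)=\sum_{z\in G^{-1}(x)}\frac{q_z}{q(x)}\,s(z).\tag{3}$$
Cramer's rule gives $\|s\|\le K/\Delta^2$.

At a fold, $\operatorname{adj}J$ is a nonzero multiple of $\kappa\nu^T$. So $\partial_\kappa\Delta$ is a nonzero multiple of $\beta$, which shows that $\beta\neq0$. Since $\kappa$ is transverse to $\Gamma$, the map $G$ locally embeds $\Gamma$ as a hypersurface, the caustic.

Write points near the caustic as $y+\delta\nu(y)$, with $y$ on it. The function $\delta\circ G$ and its gradient vanish on $\Gamma$, and its second derivative along $\kappa$ is $\beta$. Hence $\delta\circ G=r^2$, where $r$ is $\Delta$ times a smooth positive function. The pair $(y,r)$ is a local coordinate system in latent space, and
$$G=y+r^2\nu(y),\qquad \|\nabla r\|=\frac{\sqrt{\beta/2}}{|\langle\kappa,n_\Gamma\rangle|}\ \text{ on }\Gamma.\tag{4}$$

A *fold chart* is a set $\{y\in Y,\ |r|\le r_0\}$ in these coordinates, where $Y$ is a compact piece of caustic with nonempty interior. In a chart, $q_z$ is $1/|r|$ times a smooth positive function of $(y,r)$, and $r=\pm\sqrt\delta$. Differentiating in $x$ gives
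$$q_z\asymp\delta^{-1/2},\qquad s(z)=-\frac{\nu(y)}{2\delta}+O(\delta^{-1/2}).\tag{5}$$

### A.2 The critical set of a generic generator

Let $\Omega$ be the open set of regular points and folds. For compact $B\subset\Omega$, put
$$\tau_B(\varepsilon)=\frac1\varepsilon\int_{\mathbb R^d\setminus B}K\gamma^{1/3}\,\mathbf 1\{|\Delta|\le\varepsilon K\}\,dz .$$

**Lemma 1.** *For almost every $W$ and every $K$,*
$$\sup_{\varepsilon>0}\tau_\emptyset(\varepsilon)<\infty,\qquad \inf_B\limsup_{\varepsilon\to0}\tau_B(\varepsilon)=0.$$
*Moreover, if $G$ has a critical point, then $\Gamma\ne\emptyset$.*

*Proof.* Countably many $K$ suffice, so fix one. Let $w$ be the first row of $W$ and $W'$ the other rows. Let $v(z)$ be the vector of cofactors of the first row of $J$, with $v=1$ if $d=1$. It does not depend on $w$, and
$$\Delta=\langle w,a\rangle,\qquad a=D\phi\,v .$$
Put $F=\langle v,\nabla\Delta\rangle$. If $\Delta=0$ and $F\ne0$, then $v$ spans $\ker J$ and the point is a fold. So
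$$B_j(w)=\{z:\|z\|\le j,\ |\Delta|+|F|\ge1/j\}$$
is a compact subset of $\Omega$. Set $B_0=\emptyset$ and $H_z=a(z)^\perp$.

*Step 1: almost every critical point with $F=0$ has $\nabla\Delta=0$.* Fix $z$. For almost every $W'$ we have $v(z)\ne0$. Each $w\in H_z$ is then uniquely $W'^T\lambda+w^\perp$, with $\lambda\in\mathbb R^{d-1}$ and $w^\perp$ orthogonal to the range of $D\phi(z)$.

Since $W'D\phi\,v$ vanishes identically, $\Delta=\langle w^\perp,D\phi\,v\rangle$ everywhere. At $z$, therefore,
$$\nabla\Delta=Qv,\qquad F=v^TQv,\qquad Q=D^2\langle w^\perp,\phi\rangle(z).$$
For fixed $w^\perp$, either $Q=0$ or $F$ is a nonzero polynomial in $W'$. By Fubini, for almost every $W'$, the set of pairs $(z,w)$ with $w\in H_z$, $F=0$ and $\nabla\Delta\ne0$ is null for $\mathcal H^{N-1}(dw)\,dz$.

Pairs with $\nabla\Delta=0$ are critical points of the projection $(z,w)\mapsto w$ from the smooth manifold $\{\Delta=0,\ a\ne0\}$. By Sard's theorem, they project to a Lebesgue null set.

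*Step 2: measures on weight space.* The norm $\|v\|$ is the volume spanned by the rows of $W'D\phi$. For standard Gaussian $W'$, it is at least $\sigma_{\min}(D\phi)^{d-1}$ times a product of independent $\chi_2,\dots,\chi_d$ variables. Thus $\mathbb E_{W'}\|a(z)\|^{-3/2}$ is moderate. With $\omega=K/\|a\|$, almost every $W'$ satisfies
$$\int K\gamma^{1/3}(1+\omega)^{3/2}\,dz<\infty .$$
Fix such a $W'$ for which Step 1 also holds. For $l\geq0$, let $A_l=\{2^l\le1+\omega<2^{l+1}\}$ and
$$\mu_{l,j}(E)=2^l\int_{A_l}K\gamma^{1/3}\,\mathcal H^{N-1}\{w'\in E\cap H_z:\ z\notin B_j(w')\}\,dz .$$
A ball of radius $\rho$ has $\mu_{l,0}$-mass at most $C2^{-l/2}\rho^{N-1}$.

Let $\tau_{l,j}$ be the contribution of $A_l$ to $\tau_{B_j(w)}$, and put $\rho=2^{l+2}\varepsilon$. If $z\in A_l$ and $|\Delta|\le\varepsilon K$, then $\operatorname{dist}(w,H_z)\le\rho/2$. So $H_z$ meets the ball $\mathbb B(w,\rho)$ in measure at least $c\rho^{N-1}$. For small $\rho$, we also have $B_j(w')\subset B_{2j}(w)$ for all $w'$ in this ball. Hence
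$$\tau_{l,2j}(\varepsilon)\le C\rho^{-N}\mu_{l,j}(\mathbb B(w,\rho)).\tag{6}$$
This holds for small $\varepsilon$ when $j\geq1$, and for all $\varepsilon$ when $j=0$.

*Step 3: the two bounds.* Apply the Hardy–Littlewood weak-type inequality to (6) for $\rho\le1$, and the mass bound for $\rho>1$. Within any bounded set, the $w$ with $\sup_\varepsilon\tau_{l,0}>2^{-l/4}$ have measure $O(2^{-l/4})$, and each supremum is finite almost everywhere. By Borel–Cantelli,
$$\sum_l\sup_\varepsilon\tau_{l,0}(\varepsilon)<\infty\quad\text{for almost every }w.\tag{7}$$
This proves the first bound.

As $j\to\infty$, the measure $\mu_{l,j}$ decreases to the part carried by pairs with $F=0$. That part is singular, by Step 1. So the densities of the absolutely continuous parts decrease to zero almost everywhere. Lebesgue's differentiation theorem and (6) give $\lim_j\limsup_{\varepsilon\to0}\tau_{l,2j}=0$ for almost every $w$. By (7), we may sum over $l$. This proves the second bound.

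*Step 4: folds exist.* The map $(z,W)\mapsto WD\phi(z)$ is a submersion. By parametric transversality, for almost every $W$ the map $J$ is transverse to each manifold of matrices of fixed rank. At a critical point, the Schur complement of a maximal invertible block of $J$ therefore vanishes and is a submersion. So $\Delta$ takes both signs nearby.

Consider parallel segments joining a ball where $\Delta>0$ to one where $\Delta<0$. Each contains an interval of length $c\varepsilon$ on which $|\Delta|\le\varepsilon$. Thus $\tau_\emptyset(\varepsilon)\ge c$ for small $\varepsilon$. If $\Gamma$ were empty, each $B$ would satisfy $\tau_B(\varepsilon)=\tau_\emptyset(\varepsilon)$ for small $\varepsilon$, contradicting the second bound. ∎

From now on, $W$ satisfies Lemma 1. The first bound gives
$$\Pr\big(K(Z)\,q_Z>\lambda\big)\le C/\lambda .\tag{8}$$
So $\Pr(X\in E)\le C/\lambda+N_0\lambda|E|$ for every $\lambda>0$. Optimizing in $\lambda$, and then taking $E$ to be a superlevel set of $q$, gives
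$$\Pr(X\in E)\le C|E|^{1/2},\qquad|\{q>\lambda\}|\le C\lambda^{-2},\qquad\Pr(q(X)>\lambda)\le C/\lambda.\tag{9}$$

### A.3 The sample's own branch determines the tail

**Lemma 2.** *For every function $K_0=Ce^{C\|z\|}\geq1$,*
$$\Pr\big(K_0(Z)\,\|\ell'(h(X))S(X)-s(Z)\|>t\big)=o(t^{-1/2}).$$

*Proof.* Call the event $\mathcal E_t$. Since $0\le\ell'\le1$, equation (3) shows that on $\mathcal E_t$ one of the following holds:

(i) $K_0(Z)\|s(Z)\|>t/2$;

(ii) some $z'\in G^{-1}(X)$ satisfies $K_0(Z)\,q_{z'}\|s(z')\|>t\,q(X)/(2N_0)$.

Call $Z$ in case (i), and $z'$ in case (ii), a *witness*.

*Step 1: localization.* In case (i), $|\Delta(Z)|\le K(Z)t^{-1/2}$. The probability of (i) with $Z\notin B$ is therefore at most $t^{-1/2}\tau_B(t^{-1/2})$.

In case (ii), first discard the event $q_Z>A\sqrt t\,K_0(Z)^{-4}$. By (8), it has probability at most $C/(A\sqrt t)$. Split the rest according to $2^l\le K_0(Z)<2^{l+1}$. On the $l$-th part, the sub-probability density of $X$ at $x$ is at most both
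$$N_0A2^{-4l}\sqrt t\qquad\text{and}\qquad q(x)\le\frac{2^lK(z')\gamma(z')}{t\,|\Delta(z')|^3}.$$
Their geometric mean, with weights $2/3$ and $1/3$, is at most
$$CA^{2/3}2^{-7l/3}\,\frac{K(z')\gamma(z')^{1/3}}{|\Delta(z')|}.$$
Since $q(x)\ge q_{z'}$, we also have $|\Delta(z')|\le K(z')2^{l/2}t^{-1/2}$. By the area formula, the probability of the $l$-th part with a witness outside $B$ is at most
$$CA^{2/3}\,2^{-l}\,t^{-1/2}\,\tau_B(2^{l/2}t^{-1/2}).$$

Choose $A$ large. Then use this bound with $B=\emptyset$ to discard all large $l$. Finally choose $B$ large, using Lemma 1. The discarded probability is, for large $t$, an arbitrarily small multiple of $t^{-1/2}$.

On what remains of $\mathcal E_t$, there is a constant $R$ such that $K_0(Z)\le R$ and some witness lies in $B\cap\{|\Delta|\le Rt^{-1/2}\}$. Cover $\Gamma\cap B$ by the interiors of finitely many fold charts. For large $t$, the point $X$ then lies in one of finitely many layers
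$$E_t=\{y+\delta\nu(y):\ y\in Y,\ 0<\delta<C/t\}.$$
Fix one layer. We have $|E_t|=O(1/t)$, and $q\ge c\sqrt t$ on $E_t$. It suffices to show that $\Pr(\mathcal E_t,\ K_0(Z)\le R,\ X\in E_t)=o(t^{-1/2})$.

*Step 2: the branches agree on the layer.* On $E_t$, put
$$s_*(x)=-\frac{\nu(y)}{2\delta},\qquad D(x)=\sum_{z\in G^{-1}(x)}q_z\|s(z)-s_*(x)\|.$$
We claim that for every $\zeta>0$,
$$|\{x\in E_t:\ \delta\ge\zeta/t,\ D(x)>\zeta t^{3/2}\}|=o(1/t).\tag{10}$$
Take a second compact set $B'\subset\Omega$. Suppose $\delta\geq\zeta/t$ and the preimages outside $B'$ contribute more than $\zeta t^{3/2}/2$ to $D(x)$. Then one of them satisfies
$$\frac{K\gamma}{|\Delta|^3}+\frac{t\gamma}{\zeta|\Delta|}\ge\frac{\zeta t^{3/2}}{2N_0}.$$
So $|\Delta|\le K\gamma^{1/3}t^{-1/2}$ there, with $K$ depending on $\zeta$ but not on $B'$. By the area formula, such $x$ have volume at most $t^{-1}\tau_{B'}(t^{-1/2})$. For suitable $B'$ and large $t$, this is an arbitrarily small multiple of $1/t$.

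Now cover $\Gamma\cap B'$ by the interiors of finitely many fold charts, with caustic pieces $Y_i$ and normals $\nu_i$. Preimages in $B'$ outside these charts have bounded $q_z$ and $s(z)$, so they contribute $O(1/\delta)$ to $D$.

Transverse intersections of hypersurfaces have codimension two. So for almost every $y\in Y$ and each $i$, one of three cases holds as $\delta\to0$.

- If $y\notin Y_i$, the preimages in chart $i$ stay away from $\Gamma$, and contribute $O_y(1/\delta)$.
- If $y\in Y_i$ and $\nu_i(y)=-\nu(y)$, chart $i$ contains no preimage.
- If $y\in Y_i$ and $\nu_i(y)=\nu(y)$, the point has the same coordinates $(y,\delta)$ relative to both caustics. By (5), chart $i$ contributes $O(1/\delta)$.

For $\delta\ge\zeta/t$, the total from $B'$ is thus $O_y(t)=o(t^{3/2})$. Bounded convergence in the variables $(y,t\delta)$ completes the proof of (10).

*Step 3: conclusion.* By (9) and (10), we may assume that $\delta\ge\zeta/t$ and $D(X)\le\zeta t^{3/2}$, at a cost of $(C\sqrt\zeta+o(1))t^{-1/2}$ in probability. Then
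$$\|S-s_*\|\le D/q\le C\zeta t,\qquad 1-\ell'(h)\le p/q=O(t^{-1/2}).$$
For small $\zeta$ and large $t$, it follows that $\|\ell'S-s_*\|\le t/(2R)$. So $\mathcal E_t$ requires $\|s(Z)-s_*(X)\|>t/(2R)$. The branches with this property have total density at most $2RD(x)/t\le2R\zeta\sqrt t$. Integrating over $E_t$ gives $O(\zeta t^{-1/2})$. Let $\zeta\to0$. ∎

### A.4 Proof of Theorem 1

Put $g^\circ=V(Z)^Ts(Z)$. By Lemma 1, $\Pr(\|g^\circ\|>t)=O(t^{-1/2})$. The functions $V$ and $(\nabla\log p)\circ G$ are moderate, so Lemma 2 gives $\Pr(\|g-g^\circ\|>\eta t)=o(t^{-1/2})$ for every $\eta>0$. Since $f$ is bounded, Lipschitz and zero near the origin, it suffices to prove (2) for $g^\circ$.

In a fold chart, (5) gives $g^\circ=u/(2r^2)+O(1/|r|)$, with $u$ evaluated at $r=0$. Substitute $\rho=\sqrt{2t}\,|r|$ and count both signs of $r$. By (4), the resulting density on $\Gamma$ is $\sqrt2\,\gamma/\|\nabla r\|$, which is that of $\pi$. A partition of unity now gives, for each continuous $\chi:\Omega\to[0,1]$ of compact support,
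$$\sqrt t\,\mathbb E\big[\chi(Z)f(g^\circ/t)\big]\to\int_\Gamma\int_0^\infty\chi(z)f(u(z)/\rho^2)\,d\rho\,\pi(dz).$$

Take $f\ge0$ equal to $1$ outside the unit ball, and let $\chi\uparrow1$ on $\Omega$. The tail bound on $g^\circ$ shows that $\int\|u\|^{1/2}d\pi<\infty$. This integral is positive because $\Gamma\neq\emptyset$.

For general $f$, if $\chi=1$ on $B$, the term with $1-\chi$ in place of $\chi$ is at most $\|f\|_\infty\tau_B(t^{-1/2})$, for a suitable $K$. Lemma 1 then gives (2). The limit measure charges no sphere centered at the origin, so the tail formula follows. ∎

For the minimax loss, $\ell'(h)=p/(p+q)$. Fix a fold chart. By (5) and Lemma 2 for the logit loss, with probability at least $ct^{-1/2}$ the sample lies in the chart and $\|S(X)\|>t$. By (9), for large $A$ at least half of this probability also has $q(X)\le A\sqrt t$. On that event $\|g\|\ge c\sqrt t$, which proves the remark after Theorem 1.

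### A.5 Proof of Corollary 1

Take $t=n^2$ in (2). Away from the origin, the points $g_i/n^2$ converge to the Poisson points $u(z_j)/\rho_j^2$, by the Poisson limit theorem for regularly varying samples (Resnick, 2007, Chapter 6). The tail bound gives
$$\mathbb E\big[\|g\|\mathbf 1\{\|g\|\le R\}\big]\le C\sqrt R.\tag{11}$$
So the points of norm at most $\eta$ have expected total norm at most $C\sqrt\eta$, both before and in the limit. This proves (a).

The same truncation shows that $\min_{|I|\le T}\|\sum_{i\notin I}g_i\|/n^2$ converges in law to
$$\min_{|I|\le T}\Big\|\sum_{j\notin I}u(z_j)/\rho_j^2\Big\|,\qquad \rho_1<\rho_2<\cdots .$$
This minimum is attained, because the terms tend to zero. Each of the countably many sums is almost surely nonzero: given all other variables, an undeleted $\rho_j$ is uniform on an interval, and $u(z_j)\ne0$. This proves (b).

For (c), apply (2) with $t=R$ to $f(x)=x\min(1,1/\|x\|)$, using (11) near the origin. The inner integral equals $2u/\|u\|^{1/2}$. ∎

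## B Proof of Theorem 2

Fix a fold chart, and write $E(a,a')=\{y+\delta\nu(y):y\in Y,\ a<\delta<a'\}$. On a thin layer $E(0,\delta_0)$, we have $p\asymp1$ and $q\ge c\delta^{-1/2}\ge p$.

**(a)** The integrand of $\mathcal R$ is convex in the logit. Where $q\ge p$, its second derivative is at least $p/(2e)$ within distance $1$ of the minimizer $h$. So the pointwise excess risk is at least $p/(4e)$ where $|\tilde h-h|\ge1$. Such points of the layer have volume at most $C\varepsilon$.

Put $\delta_1=A\varepsilon$ and $\delta_2=A^2\varepsilon$. Throughout $E(\delta_1,2\delta_1)$ we have $h\ge\frac12\log(1/\delta_1)-C$. By (9), $h\le\frac12\log(1/\delta_2)+C$ on nine tenths of $E(\delta_2,2\delta_2)$. These constants do not depend on $A$.

Fix $A$ large, and let $\varepsilon$ be small. For at least half of the $y\in Y$, the normal segment $0<\delta<2\delta_2$ then contains two points at which $\tilde h$ differs by at least $1$, with the larger value at least $1$. Since $\ell'\ge1/2$ on $[0,\infty)$, the function $\ell\circ\tilde h$ varies by at least $1/2$ along the segment. With $E=E(0,2\delta_2)$, this gives
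$$\int_E\|\nabla(\ell\circ\tilde h)\|\,dx\ge c .$$
The $b$-component of $\tilde g$ is $\nabla(\ell\circ\tilde h)(X)$, and $q\ge c\varepsilon^{-1/2}$ on $E$. Hence $\mathbb E[\|\tilde g\|;X\in E]\ge c\varepsilon^{-1/2}$. By (9), $\Pr(X\in E)\le C\varepsilon^{1/2}$. Hölder's inequality finishes the proof.

**(b), lower bound.** Let $\chi\ge0$ be a nonzero smooth bump supported inside $Y$. Let $\psi$ rise linearly from $0$ to $1$ on $[-1,2]$, fall linearly to $0$ on $[2,2+A]$, and vanish elsewhere. The field $U=\chi(y)\psi(\delta/\sigma)\nu(y)$ satisfies
$$\operatorname{div}U=\sigma^{-1}\chi(y)\psi'(\delta/\sigma)+O(1).$$
By (5), samples with $X\in E(0,\sigma)$ and $\|\xi\|<1$ contribute at least $c\sigma^{-1/2}$ to $\mathbb E\operatorname{div}U(X_\sigma)$. The first bound in (9) also holds for $X_\sigma$, by conditioning on $\xi$. So the falling part of $\psi$ contributes at least $-C(A\sigma)^{-1/2}$. For large fixed $A$, integration by parts and Hölder's inequality give
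$$c\sigma^{-1/2}\le-\mathbb E\langle U,\nabla\log q_\sigma\rangle(X_\sigma)\le\big(\mathbb E\|\nabla\log q_\sigma(X_\sigma)\|^\alpha\big)^{1/\alpha}(C\sqrt\sigma)^{1-1/\alpha}.$$

**(b), upper bound.** Now let $\chi=\chi_0(\Delta^2/\sigma)$, where $\chi_0$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. For a test function $f$, split $\mathbb E\nabla f(X_\sigma)$ using $\chi(Z)$ and $1-\chi(Z)$. Integrate the first part by parts in $z$, using Piola's identity $\operatorname{div}(\Delta J^{-T})=0$. Integrate the second by parts in $\xi$. This yields
$$\nabla\log q_\sigma(X_\sigma)=\mathbb E\big[\chi s+J^{-T}\nabla\chi-(1-\chi)\xi/\sigma\ \big|\ X_\sigma\big].$$
The integrand has norm at most $K(Z)(1+\|\xi\|)\min(\Delta^{-2},\sigma^{-1})$. By Lemma 1, $\mathbb E[K(Z)^\alpha;|\Delta|\le\varepsilon]\le C\varepsilon$. Apply Jensen's inequality and sum over dyadic $\varepsilon\ge\sqrt\sigma$ to obtain $C\sigma^{1/2-\alpha}$. ∎

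## C Proof of Theorem 3

We construct a family whose gradient has a symmetric law although $L'(0)=1/2$. Reversing the sign of $\theta$ gives the second family. The construction uses two folds, only one of which is overlapped by other branches.

*An auxiliary function.* Let $P_1(w)=(1+3w/2)(1+w)^{-3/2}$ and $P_2(w)=(1+w)^{-1/2}$. Their odd parts are $P_1^o=O(w^3)$ and $P_2^o=-w/2+O(w^3)$. So the equations
$$\psi(0)=0,\qquad\psi'(w^2)=-\frac{P_1^o(w)}{2w^2P_2^o(w)}$$
define an analytic function $\psi$ near $0$. Put $M(w)=w\sqrt{1+w}\,e^{\psi(w^2)}$. Then
$$\frac{M'(w)}{1+w}=e^{\psi(w^2)}\big(P_1(w)+2w^2\psi'(w^2)P_2(w)\big)$$
is even. Write it as $2a(w^2)$, where $a$ is analytic and $a(0)=1/2$.

*The generator and the data.* Let $G$ decrease from $+\infty$ to a minimum $-1$, rise to a nondegenerate maximum $1$, fall to a local minimum $0$, and rise to $+\infty$. Take it linear near both ends, with no other critical points.

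We prescribe $G$ near four points. Near each, let $\varphi$ be the Gaussian distribution function minus its value at that point.

- At the global minimum, $G=-1+4\varphi^2$.
- At the local minimum, $G=r^2$, where $\varphi=\int_0^ra(\rho^2)\,d\rho$.
- At each of the two other zeros of $G$, $\varphi=\pm\frac12\int_0^Ga(x)\,dx$, with the sign of $G'$.

Smooth monotone interpolation completes $G$. Near $0$, we have $q(x)=a(x)$ for $x<0$ and $q(x)=a(x)(1+x^{-1/2})$ for $x>0$. For small $w>0$, we have $q(-1+w^2)=1/(2w)$.

Choose $p$ equal to $a$ near $0$, constant near $-1$, and Gaussian outside a compact set. Then $h=0$ just to the left of $0$. For small $w>0$,
$$h'(w^2)=-\frac1{2w^2(1+w)},\qquad\Pr(0<X<w^2)=M(w),$$
$$h'(-1+w^2)=-\frac1{2w^2},\qquad\Pr(X<-1+w^2)=w .$$

*The family.* Let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and of very small support. Choose a smooth $v$, supported in the neighborhoods of $0$ and $-1$ above, such that for $w>0$ in those neighborhoods,
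$$v(w^2)=2e^{-2\psi(w^2)}\chi(M(w)),\qquad v(-1+w^2)=-2\chi(w).$$
Set $G_\theta=G+\theta\,v\circ G$. At $\theta=0$, the gradient is $g=v(X)h'(X)$. It equals $-\chi(M)/M^2$ just to the right of $0$, equals $\chi(w)/w^2$ just to the right of $-1$, and vanishes elsewhere. On these two intervals, $M$ and $w$ are each distributed according to Lebesgue measure. So the law of $g$ is symmetric.

*The true derivative.* For small $\theta$, the map $x\mapsto x+\theta v(x)$ is a diffeomorphism. Changing variables gives
$$L(\theta)=\mathbb E\big[\log q(X)-\log(1+\theta v'(X))-\log p(X+\theta v(X))\big],$$
so $L'(0)=-\int(q/p)(vp)'\,dx$. For small $t$, write $\int_t^\infty\chi(\rho)\rho^{-2}d\rho=1/t+c_\chi$.

Near $0$, the constant term $1$ of $q/p$ contributes nothing. Integrate the remaining term by parts on $x>w^2$, using $vp\,(q/p)'=vh'q$. Since $(vp)(0)=1$ and $1/M(w)=1/w-1/2+O(w)$, the contribution is
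$$\lim_{w\downarrow0}\left[\frac{(vp)(w^2)}w-\frac1{M(w)}-c_\chi\right]=\frac12-c_\chi .$$
Near $-1$, the same calculation gives $\lim_{w\downarrow0}[-1/w+1/w+c_\chi]=c_\chi$. Therefore $L'(0)=1/2$. ∎

## D Proof of Theorem 4

**(a)** Write $\sigma_J=\sigma_{\min}(J(z))$. For standard Gaussian $W$, the matrix $J(z)$ has the law of $\Xi(D\phi^TD\phi)^{1/2}$, where $\Xi$ is a standard Gaussian $d\times k$ matrix. Each diagonal entry of $(\Xi\Xi^T)^{-1}$ has the law of $1/\chi^2_{m+1}$. Hence $\mathbb E_W\sigma_J^{-2\alpha}$ is moderate for $\alpha<(m+1)/2$. By Fubini,
$$\mathbb E_Z\big[K(Z)\,\sigma_J^{-2\alpha}\big]\tag{12}$$
is finite for almost every $W$, and is locally integrable in $\theta$. Since $m\ge2$, this includes some $\alpha>1$. In particular, $J$ has full rank almost everywhere and $q$ exists.

We use the integration by parts of Malliavin calculus (Nualart, 2006). The matrices $R_\eta=J^T(JJ^T+\eta I)^{-1}$ satisfy $\|R_\eta\|\le1/\sigma_J$ and $\|DR_\eta\|\le K/\sigma_J^2$. Let $a$ be a smooth scalar function with $a$ and $\nabla a$ moderate. For $f\in C_c^\infty(\mathbb R^d)$,
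$$\int\gamma a\,\langle(\nabla f)\circ G,\ JR_\eta e_i\rangle\,dz=-\int(f\circ G)\operatorname{div}(\gamma aR_\eta e_i)\,dz .$$
Let $\eta\downarrow0$, using (12) for domination. It follows that the pushforward of $a\gamma$ has a density in $W^{1,1}(\mathbb R^d)$. Its gradient is $q(x)\,\mathbb E[H_a(Z)\mid X=x]$, for a function with $\|H_a\|\le K/\sigma_J^2$.

For $a=1$, this says that $S(X):=\nabla\log q(X)=\mathbb E[H_1(Z)\mid X]$. By Jensen's inequality, $S(X)$ has every moment below $(m+1)/2$. Since $\|g\|\le K(Z)(1+\|S(X)\|)$, Hölder's inequality proves (a). It also shows that the expectation of this upper bound is locally integrable in $\theta$.

**(b)** Fix one coordinate of $\theta$, and let $\partial$ denote the derivative in it. Let $j$ be the density of the pushforward of the vector measure $(\partial G)\gamma$. Then $\partial q+\operatorname{div}j=0$ in distributions. By the proof of (a), $q$ and $j$ belong to $W^{1,1}(\mathbb R^d)$, with norms locally integrable in $\theta$. So $q$ is locally $W^{1,1}$ jointly in $(\theta,x)$.

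Up to an additive constant,
$$L=\int p\,\Psi(q/p)\,dx,\qquad\Psi(t)=\int_0^t\ell(\log\rho)\,d\rho .$$
Define $\ell_T$ by clipping the argument of $\ell$ to $[-T,T]$, and define $\Psi_T$ and $L_T$ accordingly. The function $\ell_T(h)$ is a bounded Lipschitz function of $q/p$. The Sobolev chain and product rules give
$$\partial L_T=\int\ell_T(h)\,\partial q=-\int\ell_T(h)\operatorname{div}j=\mathbb E\big[\ell_T'(h(X))\,\langle\nabla h(X),\partial G(Z)\rangle\big].$$
The last step is valid because $\|j\|\,\|\nabla(\ell_T\circ h)\|$ is integrable, by (a). As $T\to\infty$, the right side converges in $L^1_{\rm loc}(d\theta)$ to the corresponding coordinate of $\mathbb Eg$.

It remains to show that $L_T\to L$ in $L^1_{\rm loc}$. Since $|\Psi_T(t)|\le Ct(1+|\log t|)$, it suffices that $\mathbb E|h(X)|$ be locally integrable. This follows from three bounds:

- $\log p\circ G$ is moderate;
- $\mathbb E(\log q(X))_-\le C+\mathbb E\|X\|^2$, by comparison with a Gaussian density;
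- $\mathbb E(\log q(X))_+\le C\log(2+\|\nabla q\|_1)$, by the Sobolev and Jensen inequalities.

**(c)** For almost every $W$, rotate the latent space and apply an invertible affine map to the output. This brings $G$ to the form
$$(z',z'')\mapsto\big(z',\ \|z''-z_0\|^2+Q(z')\big),\qquad z'\in\mathbb R^{d-1},\quad z''\in\mathbb R^{m+1},$$
with $Q$ quadratic. The score changes by an invertible matrix. Its last coordinate is now $f'/f$ evaluated at $\|Z''-z_0\|^2$, where $f$ is a noncentral $\chi^2_{m+1}$ density. Near zero, $f(t)$ is $t^{(m-1)/2}$ times a positive analytic function.

If $m\ne1$, then $f'/f=(m-1)/(2t)+O(1)$, and $\int|f'/f|^{(m+1)/2}f\,dt$ diverges at zero. The $b$-component of $g$ is $S(X)-\nabla\log p(X)$, whose second term has all moments. So $\mathbb E\|g\|^{(m+1)/2}=\infty$.

If $m=1$, the score is integrable, and its last coordinate has mean $\int_0^\infty f'=-f(0^+)\ne0$. Entropy is invariant under translation, so $\nabla_bL=-\mathbb E\nabla\log p(X)$. The $b$-component of $g$ therefore has bias $\mathbb ES(X)\ne0$. ∎
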